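\documentclass[letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{Remark}{Remark}
\newtheorem{Assumption}{Assumption}
\newtheorem{Definition}{Definition}
\newtheorem{Lemma}{Lemma}
\newtheorem{Proposition}{Proposition}
\newtheorem{Theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tr}{\mathtt{tr}}
\newcommand{\diag}{\mathtt{blkdiag}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cZ}{\mathcal{Z}}

\title{Horizon-Free Approximation of Nonlinear Chance-Constrained Control Using Randomly Scheduled Covariance Steering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This work compares covariance steering with nonlinear control for linear systems with full-rank additive Gaussian noise, subject to chance constraints at every step of an infinite horizon. Consider any causal policy that, at each step, keeps the state in a fixed bounded set with probability at least one half. We show that it can be replaced by a time-varying affine state feedback whose coefficients are drawn at random, independently of the noise. With the noise amplitude scaled by $\kappa^{-1/2}$, every convex constraint violated with probability $p$ by the original policy is violated with probability at most $\kappa p+\delta$, and the quadratic cost does not increase. Here $\delta$ is a chosen tolerance, and $\kappa$ is the state dimension up to factors logarithmic in the dimension, in $1/\delta$, and in the size of the bounded set relative to the noise. It does not depend on the horizon. For symmetric linear constraints, a controllable system started at the origin, and a positive definite state cost, a periodic linear feedback with a random phase suffices, and the noise scaling improves to order $(\log(1/\delta))^{-1/2}$. Examples show that this last order is optimal, that the risk factor must grow at least linearly with the dimension in the worst case, and that no such guarantee holds without randomization.
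\end{abstract}

\section{Introduction}

Stochastic model predictive control (SMPC) aims to regulate a noisy system indefinitely while keeping the probability of constraint violation at each step below a prescribed level~\cite{mesbah}. Optimization over all feedback policies is out of reach, so most designs use affine policies~\cite{goulart,farina}. Under Gaussian noise the closed loop is then Gaussian, and the design reduces to steering its mean and covariance~\cite{ogt}.

Okamoto and Tsiotras~\cite{ot} approach the infinite-horizon problem by steering the covariance, at the end of each prediction horizon, below an \emph{assignable} covariance~\cite{collins}, that is, the stationary covariance of some linear feedback. Their design requires an assignable covariance that is compatible with the chance constraints. Later schemes that guarantee constraint satisfaction in closed loop, with fixed~\cite{hewing} or optimized~\cite{bartos} feedback, require a linear terminal controller with the same property. This leaves the converse question. If the constraints can be met by \emph{some} policy, can they be met, at least approximately, by covariance steering?

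For constraints on the first two moments the answer is affirmative, because one can regress the input on the state~\cite{liu}. Related results hold for distributionally robust constraints with known moments~\cite{vanparys}. For chance constraints under Gaussian noise, Kumagai and Oguri~\cite{kumagai} recently showed that Markovian affine policies are as good as history-dependent affine ones, and noted that the global optimality of affine policies remains unknown. Duality gives a posteriori bounds for affine rules in individual finite-horizon stochastic programs~\cite{kuhn}. Ono et al.~\cite{ono} showed that randomizing within a given class of policies can lower the cost, by an amount equal to a duality gap. These results do not bound the loss against nonlinear policies in the problem of~\cite{ot}.

Two features make that problem difficult. A chance constraint does not limit the size of a violation, so the covariance of a feasible policy may be far too large to satisfy the constraints. In addition, the risks summed over time are infinite, so one cannot condition on the absence of violations. A policy may even rely on recurring violations to stay stable.

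This paper makes three contributions. First, for full-rank noise and any policy that keeps the state bounded with probability at least one half at each step, we construct an affine feedback with a random, noise-independent schedule of coefficients. After a reduction of the noise, it inherits all convex chance constraints of that policy, with risks multiplied by the state dimension up to logarithms, plus a chosen tolerance (Theorem~\ref{thm:main}). To our knowledge, this is the first such comparison that is uniform in time. Second, for controllable systems with symmetric linear constraints and a positive definite state cost, we obtain a converse to covariance assignment. Feasibility with finite cost implies the existence of a \emph{periodic} assignable covariance that respects each constraint, up to an absolute constant, outside a prescribed set of times whose frequency is controlled by the risk (Theorem~\ref{thm:periodic}). Third, we show that the randomization, the loss in risk, and the loss in noise are all unavoidable. These are structural results, and we do not claim an efficient algorithm for finding the schedule.

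The construction expresses the plant state as a weighted sum of simulated trajectories of the nonlinear policy. Combining stored trajectories is familiar from learning MPC~\cite{rosolia}. We also borrow iterative outlier removal~\cite{dunagan}, backward regression~\cite{tsitsiklis}, and sample splitting for unbiased control variates~\cite{avramidis}. The new ingredient is to follow each simulated trajectory only until its state is next typical. An orthogonality identity over these excursions prevents the sampling errors from accumulating.

The paper proceeds as follows. Section~\ref{sec:problem} states the problem and Section~\ref{sec:prelim} collects known tools. Section~\ref{sec:design} constructs and analyzes the controller. Section~\ref{sec:examples} gives the lower bounds, and Section~\ref{sec:conclusions} concludes.

\section*{Notation}

We write $\|\cdot\|$, $\|\cdot\|_\infty$ and $\|\cdot\|_F$ for the Euclidean, maximum and Frobenius norms, and $\|X\|_{L^q}=(\E|X|^q)^{1/q}$. The indicator of an event $G$ is $\one_G$, the pseudoinverse of $\Sigma$ is $\Sigma^+$, and $(x,u)$ is a stacked column vector. The letter $C$ denotes absolute constants that may change from line to line.

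\section{Problem Statement}\label{sec:problem}

\subsection{Problem Formulation}

Consider the system
\begin{equation}\label{eq:plant}
x_{k+1}=Ax_k+Bu_k+\theta Dw_k,\qquad z_k=(x_k,u_k),
\end{equation}
where $x_k\in\mathbb{R}^n$ is measured, $x_0$ is given, and the $w_k\sim\mathcal{N}(0,I)$ are independent. The noise level $\theta\in(0,1]$ has nominal value $1$. A \emph{causal policy} chooses $u_k$ as a measurable function of $x_0,\dots,x_k$ and of a random \emph{seed} that is independent of the noise. Given $Q\succeq0$, $R\succ0$, closed convex sets $\cZ_i$ and risks $p_i\in(0,1/2)$, the problem is
\begin{subequations}\label{eq:problem}
\begin{align}
\text{minimize}\quad &J=\limsup_{T\to\infty}\frac1T\sum_{k=0}^{T-1}\E\left[x_k^\top Qx_k+u_k^\top Ru_k\right],\\
\text{subject to}\quad &\Pr(z_k\notin\cZ_i)\le p_i,\qquad i=1,\dots,m,\quad k\ge0.
\end{align}
\end{subequations}
With half-spaces $\cZ_i$, this is the infinite-horizon problem of~\cite{ot}, with the cost averaged so that it can be finite.

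Fix a causal policy $\pi$, called the \emph{reference}. A \emph{rollout} is a sample path $(x^\pi_k,u^\pi_k,w^\pi_k)_{k\ge0}$ of~\eqref{eq:plant} under $\pi$ with $\theta=1$. Let $z_k^\pi=(x^\pi_k,u^\pi_k)$, and let $\cF_k$ be generated by the seed of $\pi$ and $w^\pi_0,\dots,w^\pi_{k-1}$.

\begin{Assumption}\label{as:D}
The matrix $D$ is square and invertible.
\end{Assumption}

\begin{Assumption}\label{as:rho}
There is $\rho\ge3\sqrt n$ such that $\Pr(\|D^{-1}x^\pi_k\|\le\rho)\ge1/2$ for all $k\ge1$.
\end{Assumption}

Assumption~\ref{as:rho} holds for every feasible policy if some of the constraints, of total risk at most $1/2$, confine the state to a bounded set. We do not assume that $\pi$ is Markovian, continuous or stationary, or that its closed loop has any moments.

\subsection{Randomly Scheduled Covariance Steering}

\begin{Definition}
A policy is \emph{randomized affine} if, given its seed, $u_k$ is an affine function of $x_0,\dots,x_k$. It is a \emph{scheduled controller} if
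\begin{equation}\label{eq:scheduled}
u_k=\bar u_k+K_k(x_k-\bar x_k),\qquad \bar x_{k+1}=A\bar x_k+B\bar u_k,\qquad \bar x_0=x_0,
\end{equation}
where the sequence $(\bar u_k,K_k)$ is a function of the seed alone.
\end{Definition}

Given the seed of a randomized affine policy, $z_k\sim\mathcal{N}(\bar z_k,\theta^2Z_k)$, where $\bar z_k$ and $Z_k$ do not depend on $\theta$. A scheduled controller thus draws an ordinary covariance steering plan at random and executes it. Unconditional probabilities refer to both the seed and the noise.

\section{Preliminaries}\label{sec:prelim}

Let $\Sigma_k$ denote the state block of $Z_k$, and $Z_k^{ux}$ its input--state block. Every affine policy satisfies
\begin{equation}\label{eq:cov}
\Sigma_{k+1}=\begin{bmatrix}A&B\end{bmatrix}Z_k\begin{bmatrix}A&B\end{bmatrix}^\top+DD^\top.
\end{equation}
The following converse is standard~\cite{liu,kumagai}.

\begin{Proposition}\label{prop:markov}
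Let $Z_k\succeq0$ satisfy~\eqref{eq:cov}. The state feedback with gains $K_k=Z_k^{ux}\Sigma_k^+$, started from a deterministic state, yields $\Cov(z_k)\preceq\theta^2Z_k$ for all $k$.
\end{Proposition}

\begin{proof}
By the Schur complement, $\left[\begin{smallmatrix}I\\K_k\end{smallmatrix}\right]\Sigma_k\left[\begin{smallmatrix}I\\K_k\end{smallmatrix}\right]^\top\preceq Z_k$. Hence $\Cov(x_k)\preceq\theta^2\Sigma_k$ implies $\Cov(z_k)\preceq\theta^2Z_k$, which implies $\Cov(x_{k+1})\preceq\theta^2\Sigma_{k+1}$.
\end{proof}

We use the following inequalities, in which $q\ge2$ and $r\ge1$ are integers and all sums are finite. For independent $X_i$, Rosenthal's inequalities~\cite[Ch.~15]{blm} state that
\begin{align}
\Big\|\sum X_i\Big\|_{L^q}&\le C\Big(q\sum\E X_i^2\Big)^{1/2}+Cq\Big(\sum\E|X_i|^q\Big)^{1/q}&&\text{if }\E X_i=0,\label{eq:ros}\\
\Big\|\sum X_i\Big\|_{L^r}&\le C\sum\E X_i+Cr\Big(\sum\E X_i^r\Big)^{1/r}&&\text{if }X_i\ge0.\label{eq:rospos}
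\end{align}
For martingale differences $X_i$, Riesz--Thorin interpolation between $L^2$ and $L^\infty$ gives
\begin{equation}\label{eq:cotype}
\sum\E|X_i|^q\le2^q\,\E\Big|\sum X_i\Big|^q.
\end{equation}
Next, let $(\mathcal{H}_s)$ be a filtration. Let the vector $\Xi_s$ be $\mathcal{H}_s$-measurable and independent of $\mathcal{H}_{s-1}$, and let $\eta_s$ be $\mathcal{H}_{s-1}$-measurable. If $(\Xi'_s)$ is a copy of $(\Xi_s)$ independent of everything else, Hitczenko's decoupling inequality~\cite{hitczenko} gives
\begin{equation}\label{eq:decouple}
\Big\|\sum\eta_s^\top\Xi_s\Big\|_{L^q}\le C\Big\|\sum\eta_s^\top\Xi'_s\Big\|_{L^q}.
\end{equation}
None of the constants $C$ above depends on $q$. Finally, let $\phi_1,\dots,\phi_M\in\mathbb{R}^d$ be independent, with $\E\phi_i\phi_i^\top=I$ and $\|\phi_i\|^2\le\Lambda$. The matrix Chernoff bound~\cite{tropp} gives
\begin{equation}\label{eq:chernoff}
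\Pr\Big(\lambda_{\min}\Big(\sum\phi_i\phi_i^\top\Big)\le\tfrac23M\Big)\le d\,e^{-M/(18\Lambda)}.
\end{equation}

\section{Scheduled Controller Design}\label{sec:design}

\subsection{Main Result}

\begin{Theorem}\label{thm:main}
There is an absolute constant $c_0$ with the following property. Let Assumptions~\ref{as:D} and~\ref{as:rho} hold, let $\delta\in(0,1/2)$, and set
\[
\ell=\log\frac{n\log\rho}{\delta},\qquad \kappa=c_0\,(n\log\rho+\ell)\,\ell .
\]
Then one scheduled controller satisfies all of the following, for every $k\ge0$.
\begin{itemize}
\item[a)] For every vector $a$, every $c\in\mathbb{R}$ and every $b\ge0$,
\[
\Pr\big(a^\top Z_ka>(25b)^2\big)\le\kappa\Pr\big(|a^\top z^\pi_k-c|>b\big)+\delta .
\]
\item[b)] If $\theta\le\kappa^{-1/2}$, then for every closed convex set $\cZ$,
\[
\Pr(z_k\notin\cZ)\le\kappa\Pr(z^\pi_k\notin\cZ)+\delta .
\]
\item[c)] If $\E\|z_k^\pi\|^2<\infty$, then $\E z_k=\E z_k^\pi$ and $\Cov(z_k)\preceq(\tfrac12+7\theta^2)\Cov(z_k^\pi)$.
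\end{itemize}
\end{Theorem}

In particular, suppose that $\pi$ is feasible for~\eqref{eq:problem} with finite cost, and take $\delta=\min_ip_i$. At noise level $\kappa^{-1/2}$, the scheduled controller has risks at most $(\kappa+1)p_i$ at all times, and its cost is no larger than that of $\pi$. Part a) involves no reduction of the noise. It bounds the planned standard deviations by \emph{quantiles} of the reference, where regression would bound them only by its standard deviations.

\subsection{Construction of the Controller}

We first select, at each time, an event on which the reference state is typical. Let $\xi_s=(1,x^\pi_s)$. The proof adapts the outlier removal of~\cite{dunagan}, and it is the only place where Assumptions~\ref{as:D} and~\ref{as:rho} enter the proof of Theorem~\ref{thm:main}.

\begin{Lemma}\label{lem:typical}
For each $s\ge1$ there is an event $G_s\in\cF_s$ with the following properties.
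\begin{itemize}
\item[a)] The matrix $P_s=\E[\one_{G_s}\xi_s\xi_s^\top]$ is finite and invertible, and $\xi_s^\top P_s^{-1}\xi_s\le c_1n\log\rho$ on $G_s$, where $c_1\ge1$ is an absolute constant.
\item[b)] $\E[\one_{G_s}(X+f^\top w^\pi_{s-1})^2]\ge\|f\|^2/6$ for every $\cF_{s-1}$-measurable $X$ and every $f\in\mathbb{R}^n$.
\end{itemize}
\end{Lemma}

\begin{proof}
Write $D^{-1}x^\pi_s=\mu+w$, where $w=w^\pi_{s-1}$ and $\mu$ is $\cF_{s-1}$-measurable, and let $y=(1,\mu)$. The event $F=\{\|w\|^2\le9n\}$ is independent of $\cF_{s-1}$. By symmetry and Markov's inequality,
\begin{equation}\label{eq:trunc}
\Pr(F)\ge\tfrac89,\qquad \E[\one_Fw]=0,\qquad \E[\one_Fww^\top]=\Pr(\chi^2_{n+2}\le9n)\,I\succeq\tfrac23I.
\end{equation}
Hence $H_0=\{\|\mu\|\le2\rho\}$ has probability at least $\frac12-\frac19>\frac38$. For $H\subseteq H_0$ define
\[
\Gamma(H)=\diag\big(1/(4\rho^2),I\big)+\E[\one_Hyy^\top].
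\]
Let $\Lambda_0=8(n+1)\log(1+8\rho^2)$ and $H_{j+1}=H_j\cap\{y^\top\Gamma(H_j)^{-1}y\le\Lambda_0\}$. Concavity of $\log\det$ gives
\[
\log\frac{\det\Gamma(H_j)}{\det\Gamma(H_{j+1})}\ge\tr\Big(\Gamma(H_j)^{-1}\big(\Gamma(H_j)-\Gamma(H_{j+1})\big)\Big)\ge\Lambda_0\Pr(H_j\setminus H_{j+1}).
\]
Since $y^\top\Gamma(\emptyset)^{-1}y\le8\rho^2$ on $H_0$, the left sides sum to at most $\Lambda_0/8$. Therefore $H=\bigcap_jH_j\in\cF_{s-1}$ has probability at least $1/4$. Passing to the limit, $y^\top\Gamma(H)^{-1}y\le\Lambda_0$ on $H$.

Set $G_s=H\cap F$. Part b) follows from~\eqref{eq:trunc}. For $\tilde\xi=y+(0,w)$, the same relations give
\[
\tilde P=\E[\one_{G_s}\tilde\xi\tilde\xi^\top]\succeq\tfrac89\E[\one_Hyy^\top]+\tfrac16\diag(0,I).
\]
On $H$, every $(\alpha,v)\in\mathbb{R}\times\mathbb{R}^n$ satisfies $\alpha^2\le2(\alpha+v^\top\mu)^2+8\rho^2\|v\|^2$. Averaging over $H$ yields
\[
\alpha^2/(4\rho^2)\le\E[\one_H(\alpha+v^\top\mu)^2]+2\|v\|^2,
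\]
and thus $\Gamma(H)\preceq18\tilde P$. Consequently $\tilde\xi^\top\tilde P^{-1}\tilde\xi\le36(\Lambda_0+9n)$ on $G_s$. This proves a), because $\xi_s=\diag(1,D)\tilde\xi$.
\end{proof}

\subsubsection{Parameters}

Let $\epsilon\le1/60$ be a small absolute constant. The constants $C$ below do not depend on $\epsilon$, and we take $\epsilon$ small enough for the finitely many conditions imposed on it. Set
\begin{equation}\label{eq:param}
\Lambda=\max\{c_1n\log\rho,\,q\},\qquad L=\lceil q\Lambda/\epsilon^2\rceil,
\end{equation}
where $q\ge4$ is the least even integer for which $32Le^{-q}\le\delta$. Then $q=O(\ell)$, so we can choose $c_0$ such that $\kappa\ge8L$. Note also that $e^q\ge n+1$.

For $s\ge1$, let $\Theta_s=P_s^{1/2}$ and $\phi_s=\one_{G_s}\Theta_s^{-1}\xi_s$. Let $G_0$ be the sure event, let $\Theta_0=\xi_0$, and let $\phi_0$ be the scalar $1$. In all cases,
\begin{equation}\label{eq:phi}
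\one_{G_s}\xi_s=\Theta_s\phi_s,\qquad \E\phi_s\phi_s^\top=I,\qquad \|\phi_s\|^2\le\Lambda .
\end{equation}

\subsubsection{The Seed}

A \emph{batch} is a list $\cB$ of $L$ independent rollouts. It is \emph{regular} at time $s$ if
\[
\hat P(\cB)=\frac1L\sum_{\cB}\phi_s\phi_s^\top\succeq\frac12I.
\]
Applying~\eqref{eq:chernoff} to $L-1$ members shows that a batch is irregular with probability at most $e^{-q}$, even conditionally on any one of its members.

For each time $s$, independently, draw three independent batches $\cB_1,\cB_2,\cB_3$, the third conditioned to be regular. These batches form the seed. For $j=1,2$, let $\cB_j^*=\cB_{3-j}$ if that batch is regular, and $\cB_j^*=\cB_3$ otherwise. Then $\cB_j^*$ is independent of $\cB_j$ and has the law of a batch conditioned to be regular. This law has density at most $2$ with respect to the unconditioned one.

Call $s$ a \emph{visit} of a rollout if $G_s$ occurs on it, and let $\tau_s\le\infty$ be its first visit after $s$. A rollout drawn for time $s$ is \emph{active} at time $k$ if $s$ is a visit and $s\le k<\tau_s$. Let $\cA_k$ be the finite set of rollouts active at time $k$. The events $G_s\cap\{\tau_s>k\}$, $0\le s\le k$, partition the sample space according to the last visit up to time $k$. Hence, for any event $E$ concerning one rollout,
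\begin{equation}\label{eq:count}
\E\,\#\{\text{members of }\cA_k\text{ on which }E\text{ occurs}\}\le4L\sum_{s=0}^k\Pr(G_s,\ \tau_s>k,\ E)=4L\Pr(E).
\end{equation}

\subsubsection{The Control Law}

Each rollout drawn for time $s$ receives a scalar weight $g$ at time $s$, which is never changed. In the sums below, each summand is evaluated on the corresponding rollout. At time $s$, the controller computes the part of the measured state that is not represented by older rollouts,
\[
y_s=(1,x_s)-\sum_{\cA_{s-1}\cap\cA_s}g\,\xi_s,\qquad \cA_{-1}=\emptyset,
\]
and solves $\Theta_s\eta_s=y_s$. In particular $\eta_0=1$. Starting from zero weights, for $j=1,2$ it adds
\begin{equation}\label{eq:weights}
\begin{aligned}
&\frac1{2L}\,\phi_s^\top\eta_s&&\text{to the weight of each member of }\cB_j,\\
&\frac1{2L}\,\phi_s^\top\hat P(\cB_j^*)^{-1}\big(I-\hat P(\cB_j)\big)\eta_s&&\text{to the weight of each member of }\cB^*_j.
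\end{aligned}
\end{equation}
The second line cancels the sampling error of the first. Writing $\sum_{(s)}$ for the sum over the rollouts drawn for time $s$, we obtain
\begin{equation}\label{eq:launch}
\sum\nolimits_{(s)}g\,\phi_s=\eta_s,\qquad \sum\nolimits_{(s)}g\,\xi_s=y_s .
\end{equation}
The controller applies $u_k=\sum_{\cA_k}g\,u_k^\pi$. This policy is randomized affine, does not depend on $\theta$, and satisfies
\begin{equation}\label{eq:rep}
\sum_{\cA_k}g=1,\qquad z_k=\sum_{\cA_k}g\,z^\pi_k .
\end{equation}
With $\hat D=\left[\begin{smallmatrix}0\\D\end{smallmatrix}\right]$, it follows from~\eqref{eq:plant} and~\eqref{eq:rep} that
\begin{equation}\label{eq:y}
y_{k+1}=\sum_{\cA_k\setminus\cA_{k+1}}g\,\xi_{k+1}+\hat D\Big(\theta w_k-\sum_{\cA_k}g\,w_k^\pi\Big).
\end{equation}
We analyze this policy first, and convert it to the form~\eqref{eq:scheduled} at the end.

\subsection{Closed-Loop Analysis}

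The next lemma splits any output into a noise term and sampling errors. Its bounds do not depend on the time $T$.

\begin{Lemma}\label{lem:regress}
Fix $T\ge0$ and a function $h$ of a rollout with $\E h=0$ and $\E h^2=\sigma^2<\infty$. There are deterministic vectors $f_t$ and functions $d_s$ of a rollout such that
\begin{gather}
\sum_{\cA_T}g\,h=\theta\sum_{t=0}^{T-1}f_t^\top w_t+\sum_{s=0}^T\Delta_s,\qquad\Delta_s=\sum\nolimits_{(s)}g\,d_s,\label{eq:identity}\\
\E[d_s\phi_s]=0,\qquad\sum_t\|f_t\|^2\le6\sigma^2,\qquad\sum_s\E d_s^2\le14\sigma^2.\label{eq:budget}
\end{gather}
If $\sigma\le1$ and $|h|\le2\sqrt\Lambda$, then also $\sum_s\E|d_s|^q\le C^q\Lambda^{q/2-1}$. If $h$ agrees on $G_T$ with a linear function of $\xi_T$, then $d_T=0$.
\end{Lemma}

\begin{proof}
Define deterministic vectors $v_T,\dots,v_0$ backward in time. Let $h_s=v_{\tau_s}^\top\xi_{\tau_s}$ if $\tau_s\le T$, and $h_s=h$ otherwise. Let $v_s$ minimize $\E[\one_{G_s}(h_s-v^\top\xi_s)^2]$, and set $r_s=\one_{G_s}(h_s-v_s^\top\xi_s)$. The normal equations give
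\[
\E[r_s\phi_s]=0,\qquad\E r_s=0,\qquad\E r_s^2=\E\big[\one_{G_s}\big(h_s^2-(v_s^\top\xi_s)^2\big)\big].
\]
Telescoping along the visits of a rollout gives $\sum_sr_s=h-v_0^\top\xi_0$. Taking expectations, $v_0^\top\xi_0=0$. The squares telescope in the same way, so for every $t\le T$,
\[
\sum_{s=t}^T\one_{G_s}\big(h_s^2-(v_s^\top\xi_s)^2\big)\le h^2-\one_{G_t}(v_t^\top\xi_t)^2 .
\]
Therefore
\begin{equation}\label{eq:pyth}
\sum_{s=t}^T\E r_s^2+\E[\one_{G_t}(v_t^\top\xi_t)^2]\le\sigma^2 .
\end{equation}

Set $f_t=\hat D^\top v_{t+1}$. On $G_{t+1}$, with $t<T$, the residual $r_s$ of the preceding visit $s$ equals $f_t^\top w^\pi_t$ plus an $\cF_t$-measurable variable. Distinct visits have distinct predecessors. Thus Lemma~\ref{lem:typical}b) and~\eqref{eq:pyth} give $\sum_t\|f_t\|^2\le6\sigma^2$. Now define
\[
N_s=\one_{G_s}\sum_{t=s}^{T-1}\one_{\{\tau_s>t\}}f_t^\top w^\pi_t,\qquad d_s=r_s-N_s.
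\]
The indicators and $\phi_s$ are $\cF_t$-measurable for $t\ge s$, so $\E[N_s\phi_s]=0$. The nonzero $N_s$ are the increments of the Gaussian martingale $\sum_tf_t^\top w^\pi_t$, stopped at $T$, between successive visits, which are stopping times. Hence $\sum_s\E N_s^2=\sum_t\|f_t\|^2$, and~\eqref{eq:budget} follows.

To obtain~\eqref{eq:identity}, multiply~\eqref{eq:y} by $v_{k+1}^\top$, sum over $k<T$, and add $\sum_{\cA_T}gh$ to both sides. This gives
\[
\sum_{\cA_T}g\,h+\sum_{s=1}^Tv_s^\top y_s=\theta\sum_{t=0}^{T-1}f_t^\top w_t+\sum_{s=0}^T\sum\nolimits_{(s)}g\,(h_s-N_s).
\]
Substituting~\eqref{eq:launch} and using $v_0^\top y_0=0$ yields~\eqref{eq:identity}.

Suppose that $\sigma\le1$ and $|h|\le2\sqrt\Lambda$. By~\eqref{eq:phi} and~\eqref{eq:pyth}, $|v_t^\top\xi_t|\le\sqrt\Lambda$ on $G_t$. Hence $|r_s|\le3\sqrt\Lambda$ and $\sum_s\E|r_s|^q\le(3\sqrt\Lambda)^{q-2}$. By~\eqref{eq:cotype} and $q\le\Lambda$,
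\[
\sum_s\E|N_s|^q\le(2\sqrt{6q})^q\le C^q\Lambda^{q/2-1}.
\]
For the last claim, $N_T=0$ always, and $r_T=0$ when the regression at time $T$ is exact.
\end{proof}

The sampling errors are proportional to the vectors $\eta_s$, which in turn depend on earlier sampling errors. The next lemma shows that this loop has small gain. Let $\mathcal{V}_s$ be the set of values of $\phi_s$ on $G_s$, and define
\[
\nu_s=\sup_{a\in\mathcal{V}_s}\|a^\top\eta_s\|_{L^q},\qquad\nu=2+2\theta\sqrt{6q\Lambda}.
\]

\begin{Lemma}\label{lem:gain}
For all $s$ and all $a\in\mathcal{V}_s$,
\begin{equation}\label{eq:eta}
\nu_s\le\nu,\qquad\|a^\top\eta_s-1\|_{L^q}\le\theta\sqrt{6q\Lambda}+C\epsilon\nu .
\end{equation}
Moreover, if $\E h=0$, $\E h^2\le1$ and $|h|\le2\sqrt\Lambda$, then for all $T$,
\begin{equation}\label{eq:output}
\Big\|\sum_{\cA_T}g\,h\Big\|_{L^q}\le2\theta\sqrt{6q}+\Lambda^{-1/2}.
\end{equation}
\end{Lemma}

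\begin{proof}
Let $h$ be as stated, and let $\bar\nu$ bound $\nu_s$ for those $s\le T$ with $d_s\ne0$. We first show that
\begin{equation}\label{eq:small}
\Big\|\sum_s\Delta_s\Big\|_{L^q}\le C\bar\nu\sqrt{q/L}\le C\epsilon\bar\nu/\sqrt\Lambda .
\end{equation}
By~\eqref{eq:weights}, $\Delta_s=\Delta_{s,1}+\Delta_{s,2}$, where for each fixed $j$,
\begin{equation}\label{eq:Delta}
\begin{gathered}
\Delta_{s,j}=\frac1{2L}\sum_{\cB_j}\big[(\phi_s^\top\eta_s)\tilde d_s+\psi_s^\top\eta_s\big],\\
\psi_s=\hat P(\cB_j^*)^{-1}\frac1L\sum_{\cB_j^*}\phi_sd_s,\qquad\tilde d_s=d_s-\psi_s^\top\phi_s .
\end{gathered}
\end{equation}
The objects $\eta_s$, $\psi_s$ and $\cB_j$ are independent. Given the first two, the summands are independent and, by~\eqref{eq:phi} and~\eqref{eq:budget}, centered.

The vector $\psi_s$ is a least-squares fit on a regular batch, so
\begin{equation}\label{eq:psi}
\|\psi_s\|^2\le2X_s,\qquad X_s=\frac1L\sum_{\cB_j^*}d_s^2.
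\end{equation}
The $X_s$ are independent. Let $X_s^\circ$ be the same averages over independent unconditioned batches. The product of $X_s$ with an independent fair $\{0,1\}$-valued variable is stochastically dominated by $X_s^\circ$. Jensen's inequality therefore gives $\|\sum X_s\|_{L^r}\le2\|\sum X^\circ_s\|_{L^r}$, where we take $r=q/2$. Apply~\eqref{eq:rospos} to the individual terms $d_s^2/L$. Since $\Lambda/L\le1/q$, the variable $\Psi=\sum_s\|\psi_s\|^2$ satisfies
\begin{equation}\label{eq:Psi}
\|\Psi\|_{L^r}\le C+Cr(\Lambda/L)^{1-1/r}\le C.
\end{equation}

Next, $\Delta_{s,j}=\eta_s^\top\Xi_s$, where $\Xi_s$ depends only on the batches for time $s$, while $\eta_s$ depends only on earlier batches and on $w_0,\dots,w_{s-1}$. By~\eqref{eq:decouple}, at the price of a factor $C$, we may assume that the whole sequence $(\eta_s)$ is independent of all the batches appearing in~\eqref{eq:Delta}. Apply~\eqref{eq:ros} conditionally on $(\eta_s)$ and $(\psi_s)$. Then integrate over $(\eta_s)$, using Minkowski's inequality for the variance term. This gives
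\begin{equation}\label{eq:cond}
\E\Big[\Big|\sum_s\Delta_{s,j}\Big|^q\,\Big|\,(\psi_s)\Big]\le C^q\bar\nu^q\Big[\Big(\frac qL\sum_s\E'\tilde d_s^2\Big)^{q/2}+q^qL^{1-q}\sum_s\E'|\tilde d_s|^q\Big],
\end{equation}
where $\E'$ integrates over one rollout with $\psi_s$ fixed. By Lemma~\ref{lem:regress} and~\eqref{eq:phi},
\[
\sum_s\E'\tilde d_s^2\le14+\Psi,\qquad\sum_s\E'|\tilde d_s|^q\le C^q\Lambda^{q/2-1}(1+\Psi^{q/2}).
\]
In addition,
\begin{equation}\label{eq:arith}
q^qL^{1-q}\Lambda^{q/2-1}=q\,(q\Lambda/L)^{q/2-1}(q/L)^{q/2}\le2^q(q/L)^{q/2}.
\end{equation}
Taking expectations in~\eqref{eq:cond} and using~\eqref{eq:Psi} proves~\eqref{eq:small}. We require $C\epsilon\le1/2$ for the constant in~\eqref{eq:small}.

We now prove~\eqref{eq:eta} by induction. It holds at time $0$, where $a=\eta_0=1$. Let $T\ge1$ and $a\in\mathcal{V}_T$. If $\vartheta^\top$ is the first row of $\Theta_T$, then $\vartheta^\top\phi_T=\one_{G_T}$. Hence $\E\phi_T=\E[\phi_T\phi_T^\top]\vartheta=\vartheta$ and $\E[a^\top\phi_T]=a^\top\vartheta=1$. The function
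\[
h=(a^\top\phi_T-1)/\sqrt\Lambda
\]
thus satisfies the hypotheses of the lemma, and it has $d_T=0$. The members of $\cA_T$ drawn for earlier times have $\phi_T=0$. So~\eqref{eq:launch} and~\eqref{eq:rep} give $\sqrt\Lambda\sum_{\cA_T}gh=a^\top\eta_T-1$. The noise term in~\eqref{eq:identity} has $L^q$ norm at most $\theta\sqrt{6q}$, and~\eqref{eq:small} applies with $\bar\nu=\nu$ by the induction hypothesis. This gives the second inequality in~\eqref{eq:eta}, and then
\[
\nu_T\le1+\theta\sqrt{6q\Lambda}+\nu/2=\nu .
\]
Finally, for general $h$, \eqref{eq:identity} and~\eqref{eq:small} give the bound $\theta\sqrt{6q}+\nu/(2\sqrt\Lambda)$, which is~\eqref{eq:output}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We first prove the three claims for the policy~\eqref{eq:rep}.

a) Take $\theta=1$ and let $E=\{|a^\top z_k^\pi-c|>b\}$. By~\eqref{eq:count}, outside a set of seeds of probability at most $4L\Pr(E)$, the event $E$ occurs on no member of $\cA_k$. If $b=0$, then $a^\top z_k=c$ for these seeds, and we are done. Otherwise let
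\[
h^\circ=\one_{E^c}(a^\top z_k^\pi-c)/b,\qquad h=h^\circ-\E h^\circ,\qquad Y=\sum_{\cA_k}g\,h.
\]
For the seeds just described, $a^\top z_k=c+b\,\E h^\circ+bY$. Since $\Lambda\ge q\ge4$, \eqref{eq:output} gives $\|Y\|_{L^q}\le5.15\sqrt q$. Given the seed, $Y$ is Gaussian with some standard deviation $S$, and
\[
\E[\,Y^q\mid\text{seed}\,]\ge(q-1)!!\,S^q\ge(q/e)^{q/2}S^q.
\]
Hence $\|S\|_{L^q}\le8.5$ and $\Pr(S>25)\le e^{-q}\le\delta$, which proves a).

b) We show that the active weights are nonnegative with high probability. Here $\theta\le L^{-1/2}$, so $\theta\sqrt{6q\Lambda}\le\sqrt6\,\epsilon$ and $\nu\le3$. Fix a member of $\cB_j$, $j\in\{1,2\}$, drawn for time $s$. Condition on its entire rollout, and suppose that $s$ is a visit, with $\phi_s=a$. If $\cB_1$ and $\cB_2$ are both regular, its weight satisfies
\[
2Lg=1+(a^\top\eta_s-1)+\tilde a^\top\big(I-\hat P(\cB_{3-j})\big)\eta_s,\qquad\tilde a=\hat P(\cB_j)^{-1}a .
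\]
Set $\tilde a=0$ if $\cB_j$ is irregular, so that $\|\tilde a\|\le2\sqrt\Lambda$ always. By~\eqref{eq:eta}, the second term has $L^q$ norm at most $C\epsilon$. In the third term, $\tilde a$, $\eta_s$ and $\cB_{3-j}$ are independent. Given the first two, it is an average of $L$ independent centered copies of $-(\phi_s^\top\eta_s)(\tilde a^\top\phi_s)$. As in~\eqref{eq:cond} and~\eqref{eq:arith}, its $L^q$ norm is at most $C\nu\sqrt\Lambda\sqrt{q/L}\le C\epsilon$.

Require $C\epsilon\le1/(2e)$ for both constants. Each of the two terms then exceeds $1/2$ in absolute value with probability at most $e^{-q}$. Allowing for irregular batches, the weight is negative with conditional probability at most $4e^{-q}$. The same bound holds for a member of $\cB_3$, whose weight vanishes unless $\cB_1$ or $\cB_2$ is irregular.

Whether a rollout is active depends only on that rollout. By~\eqref{eq:count}, some member of $\cA_k$ therefore has a negative weight with probability at most $16Le^{-q}\le\delta/2$. Otherwise~\eqref{eq:rep} is a convex combination, and $z_k\notin\cZ$ requires $z_k^\pi\notin\cZ$ on some active rollout. Using~\eqref{eq:count} again,
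\begin{equation}\label{eq:half}
\Pr(z_k\notin\cZ)\le4L\Pr(z_k^\pi\notin\cZ)+\delta/2 .
\end{equation}

c) Apply Lemma~\ref{lem:regress} with $T=k$ and $h=a^\top(z_k^\pi-\E z_k^\pi)$. The left side of~\eqref{eq:identity} is $a^\top(z_k-\E z_k^\pi)$. The terms on the right are martingale differences in the order $\Delta_0,\ \theta f_0^\top w_0,\ \Delta_1,\dots$, which proves the claim on the mean. By~\eqref{eq:psi} and the density bound, $\E\|\psi_s\|^2\le4\E d_s^2$. Hence~\eqref{eq:Delta} gives $\E\Delta_{s,j}^2\le5\nu^2\E d_s^2/(4L)$, and
\[
\mathrm{Var}(a^\top z_k)\le(6\theta^2+70\nu^2/L)\,\sigma^2\le(\tfrac12+7\theta^2)\,\sigma^2 .
\]
The last step uses $\nu^2/L\le(8+48\theta^2)\epsilon^2$ and $\epsilon\le1/60$.

It remains to obtain the form~\eqref{eq:scheduled}. For each seed, keep the means $\bar z_k$ and use the gains of Proposition~\ref{prop:markov}. The conditional covariances do not increase, so a) and c) persist. Given the seed, the old vector $z_k$ has the law of $z_k'+\zeta$, where $z_k'$ is the new one and $\zeta$ is an independent centered Gaussian vector. If $z'_k\notin\cZ$, then by convexity at least one of $z_k'\pm\zeta$ lies outside $\cZ$. Thus $\Pr(z'_k\notin\cZ)\le2\Pr(z_k\notin\cZ)$, and b) follows from~\eqref{eq:half} and $\kappa\ge8L$.
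\end{proof}

\subsection{Periodic Covariance Assignment}

For symmetric linear constraints, all the randomness can be reduced to the choice of one phase.

\begin{Theorem}\label{thm:periodic}
Let $(A,B)$ be controllable, $Q\succ0$, and $\cZ_i=\{z:|a_i^\top z|\le b_i\}$. Suppose that $\pi$ is feasible for~\eqref{eq:problem} at $\theta=1$ with cost $J^\pi<\infty$, and that Assumptions~\ref{as:D} and~\ref{as:rho} hold. Let $\delta$ and $\kappa$ be as in Theorem~\ref{thm:main}.
\begin{itemize}
\item[a)] There are a period $N$, matrices $Z_0,\dots,Z_{N-1}\succeq0$ satisfying~\eqref{eq:cov} with indices modulo $N$, and sets $\cW_i\subseteq\{0,\dots,N-1\}$ with $|\cW_i|\le(\kappa p_i+2\delta)N$, such that
\begin{equation}\label{eq:sdp}
a_i^\top Z_ka_i\le(25b_i)^2\quad(k\notin\cW_i),\qquad\frac1N\sum_{k=0}^{N-1}\tr\big(\diag(Q,R)Z_k\big)\le8J^\pi .
\end{equation}
\item[b)] Given any such data, let $K_k=Z_k^{ux}\Sigma_k^+$ and let $U$ be uniform modulo $N$. If $x_0=0$ and $\theta\le\big(25\sqrt{2\log(2/\delta)}\big)^{-1}$, the feedback $u_k=K_{k+U}x_k$ has cost at most $J^\pi$ and satisfies $\Pr(z_k\notin\cZ_i)\le\kappa p_i+3\delta$ for all $i$ and $k$.
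\end{itemize}
\end{Theorem}

\begin{proof}
a) Since $J^\pi<\infty$, there are arbitrarily large $T>n$ with $\E[x_T^{\pi\top}Qx_T^\pi]\le J^\pi+1$. For such a $T$, each seed of the controller in Theorem~\ref{thm:main} gives a block $Z_0,\dots,Z_{T-1}$ that starts from $\Sigma_0=0$ and ends at some $\Sigma_T$. Choose $K_{\rm d}$ such that $A_{\rm d}=A+BK_{\rm d}$ satisfies $A_{\rm d}^n=0$, and define the \emph{tail} of the block as
\[
\begin{bmatrix}I\\K_{\rm d}\end{bmatrix}A_{\rm d}^j\,\Sigma_T\,(A_{\rm d}^j)^\top\begin{bmatrix}I\\K_{\rm d}\end{bmatrix}^\top,\qquad j=0,\dots,n-1 .
\]
The tail satisfies~\eqref{eq:cov} without the noise term, and takes $\Sigma_T$ to zero. Arrange $M$ independent blocks in a cycle, and add the tail of each to the first $n$ entries of the next. The resulting sequence has period $N=MT$ and satisfies~\eqref{eq:cov}.

Let $\cW_i$ be the set of indices at which the variance bound for constraint $i$ fails. By Theorem~\ref{thm:main}a) and the law of large numbers, $|\cW_i|/N\le\kappa p_i+\delta+n/T+o(1)$ almost surely as $M\to\infty$. Theorem~\ref{thm:main}c) with $\theta=1$ gives $\E Z_k\preceq7.5\,\E[z_k^\pi z_k^{\pi\top}]$ for the original covariances. Since $Q\succ0$, the expected cost of a tail is bounded over the selected values of $T$. The average cost thus converges almost surely to at most $7.5J^\pi+o(1)$, where now $o(1)\to0$ as $T\to\infty$. Because $J^\pi\ge\tr(QDD^\top)>0$, taking first $T$ and then $M$ large proves a).

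b) Given $U$, the vector $z_k$ is centered Gaussian with covariance at most $\theta^2Z_{k+U}$, by Proposition~\ref{prop:markov}. If $k+U\notin\cW_i$, constraint $i$ fails with probability at most $2\exp(-1/(1250\,\theta^2))\le\delta$. The index $k+U$ is uniform modulo $N$. This gives the bound on the risk, and it bounds the expected stage cost by $8\theta^2J^\pi\le J^\pi$.
\end{proof}

\begin{Remark}
For fixed $N$ and $\cW_i$, conditions~\eqref{eq:cov} and~\eqref{eq:sdp} form a semidefinite program. The case $N=1$, $\cW_i=\emptyset$ corresponds to the search for an assignable covariance compatible with the constraints, as in~\cite{ot}. Up to the stated losses, what that search omits is a choice, made in advance, of times at which each constraint is waived. The theorem gives no bound on $N$.
\end{Remark}

\section{Illustrative Examples}\label{sec:examples}

In all three examples $D=I$ and $x_0=0$.

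\subsection{Necessity of Randomization}

Take $n=1$ and $A=B=1$, with the constraints $|u_k|\le\beta$ and $|x_k|\le b$. Here $\beta>0$, $T\ge3$ is an integer, and $b=\sqrt{2T\log(2T)}$. Draw $U$ uniformly modulo $T$, and apply $u_k=-x_k$ if $k\equiv U$ and $u_k=0$ otherwise. Given $U$, the state is centered Gaussian with variance at most $T$. Both risks are therefore at most $1/T$ at $\theta=1$, whatever the value of $\beta$.

Now consider a nonrandomized affine policy, with arbitrary memory, whose risks are at most $1/2$. The bound on the Gaussian density shows that $u_k$ and $x_k$ have standard deviations at most $2\beta$ and $2b$. Hence
\[
\mathrm{Var}(x_{k+1})\ge\mathrm{Var}(x_k)-8\beta b+\theta^2,
\]
which contradicts the bound on $\mathrm{Var}(x_k)$ if $\theta^2>8\beta b$. Since $1/T$ and then $\beta$ can be made arbitrarily small, a feasible problem need not admit a compatible assignable covariance, even after any prescribed reduction of the noise and multiplication of the risks.

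\subsection{Necessity of the Loss in Risk}

\begin{Proposition}\label{prop:dim}
For every even $n$ and every $\theta\in(0,1]$, there are single-input systems, bounds $b$, and arbitrarily small $p$ with the following properties. At unit noise, a causal policy attains $\Pr(u_k\ne0)\le p$ and $\Pr(\|x_k\|_\infty>b)\le p$ for all $k$. At noise level $\theta$, every randomized affine policy has $\Pr(u_k\ne0)>np/32$ or $\Pr(\|x_k\|_\infty>b)\ge1/4$ for some $k$.
\end{Proposition}

\begin{proof}
Identify $\mathbb{R}^n$ with $\mathbb{C}^{n/2}$, and let $|x|$ be the largest modulus of a coordinate. For large $M$, choose distinct primes $M_1,\dots,M_{n/2}\in[M,2M]$. Let $O$ be diagonal with entries $e^{2\pi\mathrm{i}/M_j}$, and set
\[
T=\prod_jM_j,\quad\gamma=\frac M{4\pi},\quad A=\gamma^{1/T}O,\quad B=(1,\dots,1),\quad b=\gamma^3\sqrt T,\quad p=\frac2T .
\]
The input is real, and the $T$th power of $A$ is $\gamma I$.

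The policy works in blocks of length $T$ and applies no input in the first block. At the start of any later block, the coordinates of the state $x$ are almost surely nonzero. With $\alpha=\gamma|x|/2$ and $\varphi_j^\pm=\arg(-x_j)\pm\arccos(|x_j|/|x|)$, we have
\[
-\gamma x_j=\alpha\big(e^{\mathrm{i}\varphi_j^+}+e^{\mathrm{i}\varphi_j^-}\big).
\]
Round $\varphi_j^\pm$ down to multiples of $2\pi/M_j$. By the Chinese remainder theorem, the rounded phases are those of $O^{t^\pm}B$ for unique $t^\pm\in\{0,\dots,T-1\}$. Apply the impulses $\alpha\gamma^{-t^\pm/T}$ at positions $T-1-t^\pm$ of the block, adding them if the positions coincide.

Apart from new noise, the state is then at most $2\gamma|x|$ during the block, and at most $4\pi\alpha/M=|x|/2$ at its end. For $r\ge2$, the noise accumulated within a block has norm at most $\gamma\sqrt{Tnr}$ in $L^r$. It follows that $|x_k|$ has $L^r$ norm at most $5\gamma^2\sqrt{Tnr}$ for all $k$. Taking $r=\log T$ gives $\Pr(|x_k|>b)\le1/T$ for large $M$. Replacing $x$ by $Ox$ shifts $t^\pm$ by one modulo $T$, and the noise is isotropic. By induction, the state at the start of each block has an $O$-invariant law. Thus $t^+$ and $t^-$ are each uniform, and $\Pr(u_k\ne0)\le p$.

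Now suppose that a randomized affine policy has $\Pr(u_k\ne0)\le np/32$ for all $k$. Given the seed, each $u_k$ is either almost surely zero or almost surely nonzero. The expected number of times $k<8T$ of the second kind is at most $n/2$. With probability at least $1/2$ there are fewer than $n$ of them. For such a seed, choose a unit vector $v$ orthogonal to the corresponding vectors $A^{8T-1-k}B$. Then $v^\top x_{8T}$ is unaffected by the input. Its standard deviation is at least $\theta\gamma^7\sqrt T$, which exceeds $2\sqrt n\,b$ for large $M$. Hence $\|x_{8T}\|_\infty>b$ with conditional probability at least $1/2$.
\end{proof}

The risks in this example are exponentially small in $n$. It does not show that the logarithmic factors in $\kappa$ are needed, nor that a factor $n$ is needed at moderate risks.

\subsection{Necessity of the Loss in Noise}

By Kashin's theorem (see~\cite{kashin}), there are an absolute constant $c$ and, for each $n$, a matrix $V\in\mathbb{R}^{n\times2n}$ with $VV^\top=I$, such that every $x$ equals $Vu$ for some $u$ with $\|u\|_\infty\le c\|x\|/\sqrt n$. Consider
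\[
x_{k+1}=\sqrt n\,(x_k+Vu_k)+\theta w_k,\qquad\|u_k\|_\infty\le2c,\qquad\|x_k\|_\infty\le2\sqrt n .
\]
At $\theta=1$, canceling $x_k$ by such an input gives $x_{k+1}=w_k$. At each step, all constraints then hold except with probability at most $\Pr(\|w_k\|>2\sqrt n)\le e^{-n/2}=:p$.

Suppose that a randomized affine policy has joint risk at most $\sqrt p$ at each step, and let $n$ be large. For some seed, the conditional risks at times $1$ and $2$ are at most $2e^{-n/4}$. By the Gaussian tail estimate, each coordinate of $u_1$ then has standard deviation at most $C/\sqrt n$, and each coordinate of $x_2$ at most $C$. Writing $u_1=\bar u_1+\theta Kw_0$, we get $\theta\|K\|_F\le C$ and $\theta\|I+VK\|_F\le C$. Hence $\theta\sqrt n\le C$, that is, $\theta\le C/\sqrt{\log(1/p)}$. With $\delta=p$, the factor $\kappa$ is polynomial in $n$ here, so the joint risk guaranteed by Theorem~\ref{thm:periodic}b) is below $\sqrt p$. The noise level in that theorem is therefore optimal in the worst case, up to an absolute constant.

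\section{Conclusions}\label{sec:conclusions}

We compared covariance steering with causal nonlinear policies under chance constraints imposed at every step of an infinite horizon. A stationary assignable covariance can be arbitrarily conservative. For full-rank Gaussian noise and policies that keep the state bounded with probability at least one half, a random schedule of affine feedback laws is conservative only by explicit factors in risk and noise, which do not depend on the horizon. Under the additional hypotheses of Theorem~\ref{thm:periodic}, the schedule can be taken periodic.

Three questions remain open. The first is whether the factor $\log\rho$ and the rank condition on $D$ can be removed. The second is the correct dependence on the dimension at moderate risks. The third is how to choose the waived times efficiently, which would make periodic assignable covariances a practical terminal condition for SMPC.

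\end{document}
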